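# Tensor methods of order at least three solve highly smooth monotone equations with almost the oracle complexity of convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the oracle complexity of tensor methods of a fixed order $q\ge3$ for unconstrained $\mu$-strongly monotone variational inequalities, which include strongly convex strongly concave saddle point problems. When the order of smoothness equals $q$, the optimal exponent of the condition number is known to be $\frac2{3q-1}$, which is worse than in convex minimization. We show that the difference from minimization vanishes as the operator gets smoother, with the oracle unchanged. Let $s=2\lfloor q/2\rfloor+1$. Suppose that the derivatives of the operator of orders $j\le p$, where $p\ge s$, are globally bounded by $L_j$. Put $\kappa=\max_jL_jR^{j-1}/\mu$, where $R$ bounds the initial distance to the solution. For every $\eta>0$ we give a deterministic method that reaches residual $\varepsilon$ in
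$$O\Big(\kappa^{\frac2{3s+1}\cdot\frac{3p+1}{3p-1}+\eta}+\log\log\big(3+\tfrac{\mu R}{\varepsilon}\big)\Big)$$
oracle calls, in any dimension. For every $p$, deterministic methods need $\Omega(\kappa^{2/(3s+1)})$ calls in high dimension, already for minimization. So the optimal exponent tends to $\frac2{3s+1}$ as $p\to\infty$. For third-order methods it falls from $1/4$ to $1/5$. The same exponents hold for residual minimization without strong monotonicity. Only oracle calls are counted, and the hidden constants are very large.

## 1 Introduction

We consider the unconstrained monotone variational inequality (MVI), that is, the equation
$$F(z^*)=0\tag{1}$$
with a monotone operator $F:\mathbb R^d\to\mathbb R^d$. It contains convex minimization, where $F=\nabla f$. It also contains the convex-concave saddle point problem (SPP)
$$\min_x\max_y g(x,y),\qquad F=(\nabla_xg,-\nabla_yg).\tag{2}$$
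A method of order $q$ evaluates $F,\nabla F,\dots,\nabla^{q-1}F$. We ask whether (1) is harder than minimization for such methods. We compare complexities by the exponent of $1/\mu$ in the $\mu$-strongly monotone case, or of $1/\varepsilon$ in the monotone case, with all other parameters fixed.

For $q=1$ the exponent is $1$ for (1) and $1/2$ for minimization. The difference is present already for bilinear problems [2, 3], so no smoothness assumption removes it.

For $q\ge2$, Monteiro and Svaiter [4] and Bullins and Lai [5] obtained the exponent $\frac2{q+1}$. Ostroukhov, Kamalov, Dvurechensky and Gasnikov [1] carried it over to strongly monotone problems and to the gradient norm. By assuming Lipschitz conditions of several orders at once, they also reduced the dependence on the accuracy in the strongly monotone case to an additive $\log\log$ term. Their setting is our starting point. After the improvements [6, 7, 8], the exponent $\frac2{3q-1}$ was reached in [9, 10, 11]. It is optimal if only $\nabla^{q-1}F$ is assumed Lipschitz [9, 11, 12]. Under that assumption minimization has the smaller exponent $\frac2{3q+1}$ [13, 14].

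The order of smoothness may exceed the order of the method. In minimization this leads to the superfast methods of Nesterov [16]; see also [17, 18]. For (1), Antonakopoulos and Wright [19] and the project [20] showed that second-order methods attain the third-order exponent $1/4$. For $q\ge3$ we know of no earlier dimension-free bound for general monotone operators with exponent below $\frac2{3q-1}$, under any smoothness assumption.

We prove that for $q\ge3$, $s=2\lfloor q/2\rfloor+1$, and globally bounded derivatives up to order $p\ge s$, every exponent larger than
$$\alpha(q,p)=\frac2{3s+1}\cdot\frac{3p+1}{3p-1}\tag{3}$$
is attainable for (1). No exponent below $\frac2{3s+1}$ is attainable by deterministic methods in high dimension, even for minimization.

| order $q$ | [1] | [9, 10, 11] | $\alpha(q,s+1)$ | optimal exponent as $p\to\infty$ |
|---|---|---|---|---|
| 3 | 1/2 | 1/4 | 13/55 | 1/5 |
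| 4 | 2/5 | 2/11 | 19/136 | 1/8 |
| 5 | 1/3 | 1/7 | 19/136 | 1/8 |
| 6 | 2/7 | 2/17 | 25/253 | 1/11 |

The earlier bounds need less smoothness, so their optimality is not contradicted. Our result concerns oracle calls only, and for finite $p>s$ the two bounds do not meet.

The difficulty is that a monotone operator supplies no convex function to which acceleration could be applied. The argument has three parts.

Firstly, we show that the computable function $\langle F(z+u)-F(z-u),u\rangle$, although not convex in general, is locally comparable to a norm. In this norm the operator is a known skew-symmetric affine map plus a map with bounded Lipschitz constant.

Secondly, we accelerate without convexity. We average iterates along a tree and use the oracle to remove low-order interactions between sibling averages. The key estimate, Lemma 3, is an inequality for polynomials that needs $q\ge3$. Our treatment of large iterates adapts width reduction [21, 22]. Iterating a fixed-length inequality over scales, and studying norms through polynomials, are ideas from Banach space theory [23, 24].

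Thirdly, we turn constant-factor guarantees into convergence by a Galerkin scheme. Its analysis is a quantitative form of James's criterion for super-reflexivity [25]. The outer loops use restarts and a final Newton phase as in [1], continuation as in [8, 19], and predicted proximal points as in [9, 10, 11].

Section 2 gives the notation and assumptions. Sections 3.1–3.4 develop the local method, Sections 3.5 and 3.6 prove the global upper bounds, and Section 3.7 proves the lower bound. Section 4 discusses limitations.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of multilinear maps. A homogeneous polynomial $c$ is identified with its symmetric multilinear form. In $c[a^i,u^j]$ the arguments $a$ and $u$ are repeated $i$ and $j$ times.

Throughout,
$$q\ge3,\qquad s=2\lfloor q/2\rfloor+1,\qquad p\ge s,\qquad k=2p+2.$$
Thus $s$ is odd and $q\le s\le q+1$. The letter $C$ denotes positive constants that depend only on $p,q$ and may change between occurrences. Constants $C(M)$ also depend on $M$. Constants in $O(\cdot)$ may also depend on a fixed $\eta>0$. None depends on the dimension.

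One call of the *oracle of order $q$* at any $z\in\mathbb R^d$ returns $F(z),\dots,\nabla^{q-1}F(z)$. For (2) these are the derivatives of $g$ up to order $q$. Complexity is the number of calls. Computations with the answers are exact and are not counted.

### 2.1 Assumptions

**Assumption 1.** For some $\mu>0$ and all $z,z'\in\mathbb R^d$,
$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2.$$

**Assumption 2.** $F$ is $p$ times continuously differentiable, and $\|\nabla^jF(z)\|\le L_j$ for all $z\in\mathbb R^d$ and $1\le j\le p$.

As in [1], $L_j$ is a Lipschitz constant of $\nabla^{j-1}F$. The method knows these constants, $\mu$, a point $z_1$, and a number $R\ge\|z_1-z^*\|$. We put
$$\kappa=\max_{1\le j\le p}\frac{L_jR^{j-1}}{\mu}\ge1.$$

Most of the work is done for rescaled subproblems of the following type.

**Definition 1.** Let $\Lambda\ge1$. An operator $H\in C^p$ is *$\Lambda$-normalized* if it is $1$-strongly monotone and $\|\nabla^pH\|\le1$, $\|\nabla^sH\|\le\Lambda$ everywhere. We denote its zero by $h^*$ and define its *energy* by
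$$E(x,y)=\langle H(x)-H(y),x-y\rangle.$$

**Definition 2.** Let $f=\sum_{j\ge2}c_j$ be an even nonnegative polynomial of degree at most $k$, with $c_j$ homogeneous of degree $j$. It is *$A$-regular* if
$$|c_j[u_1,\dots,u_j]|\le A\max_if(u_i)\quad\text{for all }j\text{ and }u_1,\dots,u_j.$$

## 3 Main results

The central statement is Theorem 1. For a $\Lambda$-normalized operator with $E(0,h^*)\le1$, it gives a point $x$ with $E(x,h^*)\le1/2$ after $O(\Lambda^{2/(3s+1)+\eta})$ calls. Theorems 2 and 3 deduce the global bounds, and Theorem 4 is the lower bound.

### 3.1 Norms generated by a monotone operator

We start with polynomial operators.

**Lemma 1.** Let $Q$ be a monotone polynomial map of degree at most $k-1$, with energy $E_Q$. Write
$$Q(h)=Q(0)+Sh+\sum_{j\ge1}N_j(h),$$
where $S$ is skew-symmetric, $N_1$ is symmetric and $N_j$ is homogeneous of degree $j$. Put $\varphi(u)=\langle Q(u)-Q(-u),u\rangle$. Then
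$$|\langle N_j[u_1,\dots,u_j],u_0\rangle|\le C\max_{0\le i\le j}\varphi(u_i),\tag{4}$$
$$\varphi(t(y-x))\le C\big(\varphi(x)+t^kE_Q(x,y)\big)\quad\text{for }t\ge1.\tag{5}$$
In particular, $\varphi$ is $C$-regular.

*Proof.* The polynomial $t\mapsto\langle Q(x+te)-Q(x),e\rangle$ lies between $0$ and $E_Q(x,x+e)$ on $[0,1]$. Its coefficients are therefore bounded by $CE_Q(x,x+e)$, which gives
$$E_Q(x+te,x+t'e)\le C(1+|t|+|t'|)^kE_Q(x,x+e).\tag{6}$$
Since $\varphi(u)=E_Q(0,u)+E_Q(0,-u)$, it follows that $E_Q(0,u)\le\varphi(u)\le CE_Q(0,u)$.

Expanding the inner products gives the identity
$$\sum_{\epsilon,\epsilon'=\pm1}E_Q(x+\epsilon u,x+\epsilon'v)=E_Q(x+u,x-u)+E_Q(x+v,x-v).$$
All terms are nonnegative, so (6) implies
$$E_Q(y,y')\le C\big(E_Q(x,y)+E_Q(x,y')\big).\tag{7}$$
In particular, $E_Q(u,\frac{u+v}2)\le E_Q(u,v)\le C(\varphi(u)+\varphi(v))$. Inequality (7) with $x=u$ gives the same bound for $E_Q(0,\frac{u+v}2)$. By (6),
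$$\varphi(u+v)\le C(\varphi(u)+\varphi(v)).\tag{8}$$

For (5), let $e=y-x$. By (6) and (7), $\varphi(x+te)\le C(\varphi(x)+t^kE_Q(x,y))$. Now apply (8) to $x+te$ and $-x$.

For (4), consider the polynomial $(t,t')\mapsto E_Q(th,t'u)$. By (6) and (7) it is at most $C(\varphi(h)+\varphi(u))$ on $[-1,1]^2$, so its coefficients obey a bound of the same form. The coefficient of $t^jt'$ is $-\langle N_j(h),u\rangle$ for $j\ge2$, and $-2\langle N_1h,u\rangle$ for $j=1$. Polarization with $h=\sum_i\pm u_i$, together with (8), proves (4).

Finally, $\varphi(u)=2\sum_{j\text{ odd}}\langle N_j(u),u\rangle$, so (4) gives regularity. ∎

Now fix a $\Lambda$-normalized $H$. Let $b=H(0)$, let $S$ be the skew-symmetric part of $\nabla H(0)$, and write
$$H(h)=b+Sh+N(h).$$
Let $P$ be the Taylor polynomial of $H$ at $0$ of degree $p-1$, and put
$$Q(h)=P(h)+(1+\|h\|^{2p})h.$$
We have $\|\nabla^j(H-P)(h)\|\le\|h\|^{p-j}$ for $0\le j\le p$. Since $\|h\|^{p-1}\le1+\|h\|^{2p}$, the map $Q$ is $1$-strongly monotone.

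Let $\varphi=\sum_jc_j$ be the polynomial of Lemma 1 for this $Q$. It serves the analysis. The method evaluates the even function
$$\psi(u)=\langle H(u)-H(-u),u\rangle+2(1+\|u\|^{2p})\|u\|^2.$$
Two oracle calls give $\psi$ and its derivatives up to order $q-1$ at any point. One call at $0$ gives
$$\psi_0=\sum_{j\le s-1}c_j,$$
because $\psi_0$ involves derivatives of $H$ only up to order $s-2\le q-1$.

For $\Delta\ge1$ let $|\cdot|_\Delta$ be the norm whose unit ball is the convex hull of $\{\psi\le\Delta\}$. For vectors we abbreviate $|\cdot|=|\cdot|_1$, and $|\cdot|_*$ is its dual norm. The method never evaluates these norms.

**Lemma 2.** Let $\Delta\ge1$ and $M\ge1$.

(a) We have $\langle\nabla\psi(u),u\rangle\ge\psi(u)$, $\;|u|_\Delta\le\max\{1,\psi(u)/\Delta\}$ and $\|u\|\le\Delta^{1/k}|u|_\Delta$. Moreover,
$$\Delta^{-1}|u|\le|u|_\Delta\le C\Delta^{-1/k}|u|.$$

(b) $|c_j[u_1,\dots,u_j]|\le C\Delta\prod_i|u_i|_\Delta$.

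(c) If $|a|_\Delta\le M$, $|u_i|_\Delta\le1$ and $0\le j\le p$, then
$$|\nabla^j\psi(a)[u_1,\dots,u_j]|\le C(M)\Delta,\qquad|\nabla^j(\psi-\varphi)(a)[u_1,\dots,u_j]|\le C(M)\Delta^{1/2}.$$

(d) If $|x|,|y|\le M$, then $|N(x)-N(y)|_*\le C(M)|x-y|$.

(e) If $|x|\le M$ and $E(x,y)\le1$, then $|x-y|\le C(M)E(x,y)^{1/k}$.

(f) If $\|u\|\le1$, then $|\psi(u)-\psi_0(u)|\le4\Lambda\|u\|^{s+1}$.

*Proof.* By monotonicity, $\psi(tu)/t$ is nondecreasing for $t>0$. Also $\psi(u)\ge\|u\|^k$. These two facts give all of (a) except its last inequality.

The bounds on $H-P$ give
$$|\psi(u)-\varphi(u)|\le2\|u\|^{p+1},\qquad\|\nabla^j(\psi-\varphi)(u)\|\le C\|u\|^{p+1-j}.\tag{9}$$
Hence $\varphi\le2\psi$. By regularity, $|c_j[u_1,\dots,u_j]|\le C\Delta$ when all $\psi(u_i)\le\Delta$. By multilinearity this extends to the convex hull, which proves (b).

If $|u|\le1$ and $t=\Delta^{1/k}$, then (b) and (9) give $\psi(tu)\le Ct^k=C\Delta$. So $|tu|_\Delta\le C$, and (a) is complete.

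The second bound in (c) follows from (9), (a) and $(p+1)/k=1/2$. The first then follows from (b).

For (d), write $N=\sum_jN_j+(H-Q)$. By (4) and the convex hull argument, $|N_j[u_1,\dots,u_j]|_*\le C\prod_i|u_i|$. The map $H-Q$ is $C(M)$-Lipschitz in the Euclidean norm on the Euclidean ball of radius $M$. It remains to use $|\cdot|_*\le\|\cdot\|\le|\cdot|$.

For (e), assume $x\ne y$. We have $\|x\|\le M$ and $\|x-y\|^2\le E(x,y)\le1$. The Lipschitz bound on $H-Q$ gives $E_Q(x,y)\le C(M)E(x,y)$. Put $u=E(x,y)^{-1/k}(y-x)$. By (5), $2\|u\|^2\le\varphi(u)\le C(M)$. By (9), $\psi(u)\le C(M)$, and (a) gives $|u|\le C(M)$.

For (f), expand $H$ at $0$ to degree $s-1$, with remainder at most $\Lambda\|u\|^s$. The terms of even degree, including degree $s-1$, cancel in $H(u)-H(-u)$. Also $2\|u\|^k\le2\Lambda\|u\|^{s+1}$. ∎

### 3.2 An inequality for averages

The next lemma determines the exponent. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$ and let $\mathbf 1=\sum_i\mathbf e_i$.

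**Lemma 3.** Let $f$ be an $A$-regular polynomial on $\mathbb R^n$ with $f(\mathbf e_i)\le1$ for all $i$. Suppose that $f$ has no terms of degree at most $s-1$. Suppose also that in each monomial of $f$ the variable with the largest index has exponent at least $q$. Then
$$f(\mathbf 1/n)\le C(A)\,n^{-s}.$$

*Proof.* In this proof $c_j$ are the homogeneous parts of $f$, and constants may depend on $A$. Since $f$ is even, the possible degrees are $s+1,s+3,\dots$

*Degrees at least $s+3$.* Let $0<t\le1$ and $a_i=t(\mathbf e_1+\dots+\mathbf e_i)$. If $f(a_{i-1})\le1$, the condition on monomials and regularity give
$$f(a_i)-f(a_{i-1})=\sum_j\sum_{r=q}^j\binom jr t^r\,c_j[a_{i-1}^{j-r},\mathbf e_i^r]\le Ct^q.$$
With $t=(Cn)^{-1/q}$, induction gives $f(t\mathbf 1)\le1$. Therefore
$$|c_j(\mathbf 1/n)|\le A(tn)^{-j}\le Cn^{-j(1-1/q)}.$$
For $j\ge s+3$ this is at most $Cn^{-s}$, because $s\le3q-3$.

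*Degree $m=s+1$.* Put $c=c_m$ and $V=\max\{c(x):x\in\{\pm1\}^n\}$. It suffices to prove $V\le Cn$.

We have $c(u)=\lim_{t\to0}t^{-m}f(tu)\ge0$. Passing to this limit in Definition 2 and rescaling each argument gives
$$|c[u_1,\dots,u_m]|\le A\prod_ic(u_i)^{1/m}.\tag{10}$$

Since $q\ge3$, we have $m\le q+2<2q$. So each monomial of $c$ has exactly one exponent $r\ge q$. For $q\le j\le m$ put
$$R_j(x)=\sum_ix_i^j\,c[\mathbf e_i^j,x^{m-j}]=\frac{(m-j)!}{m!}\sum_ix_i^j\partial_i^jc(x).$$
Passing from $c$ to $R_j$ multiplies such a monomial by $\binom rj/\binom mj$. These factors form an invertible triangular matrix. Hence $c$ is a linear combination of $R_q,\dots,R_m$ with coefficients that depend only on $q$.

Take $x\in\{\pm1\}^n$ with $c(x)=V$, and take $j$ with $V\le C|R_j(x)|$. Let $0<\pi\le1$. Let $\delta_1,\dots,\delta_n$ be Bernoulli variables with mean $\pi$, and let $\epsilon_i^{(r)}$, $1\le r<j$, be uniform signs, all independent. Put
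$$\epsilon_i^{(j)}=x_i^j\prod_{r<j}\epsilon_i^{(r)},\qquad\xi^{(r)}=\sum_i\delta_i\epsilon_i^{(r)}\mathbf e_i\quad(1\le r\le j).$$
All $\xi^{(r)}$ have the same distribution; let $Y_\pi=\mathbb E\,c(\xi^{(1)})$. Averaging over the signs keeps only the diagonal terms, so
$$\mathbb E\,c[\xi^{(1)},\dots,\xi^{(j)},x^{m-j}]=\pi R_j(x).$$
By (10) and Hölder's inequality, $\pi V\le CY_\pi^{j/m}V^{1-j/m}$. Since $j\ge q$,
$$V\le C\pi^{-m/q}Y_\pi.\tag{11}$$

Only monomials with all exponents even contribute to $Y_\pi$. They contain at most two variables, because $m-q\le2$. Thus
$$Y_\pi=\pi D_1+\pi^2D_2,\qquad D_1=\sum_ic(\mathbf e_i)\in[0,An],$$
with $D_2$ independent of $\pi$. Taking $\pi=1$ shows $D_2\le Y_1\le V$. So (11) becomes
$$V\le C\pi^{1-m/q}n+C\pi^{2-m/q}V.$$
As $m<2q$, a small constant $\pi$ makes the last coefficient at most $1/2$. Hence $V\le Cn$. ∎

The method enforces the hypotheses of Lemma 3 approximately. For vectors $e_1,\dots,e_{i-1}$, let $\mathcal B(e_1,\dots,e_{i-1})$ consist of the forms $c_j$, $j\le s-1$, of $\psi_0$, and of the forms
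$$\nabla^j\psi\Big(\sum_{r<i}a_re_r\Big),\qquad1\le j\le q-1,\quad a_r\in\{0,1,\dots,k\}.$$
All these forms have order at most $q$. They are obtained with at most $2(k+1)^{i-1}$ calls. Given $\delta$ and $\Delta$, we call $u$ *flat over* $e_1,\dots,e_{i-1}$ if $|B[u,\dots,u]|\le\delta\Delta$ for every $B$ in this family.

**Lemma 4.** There is $A_1=A_1(p,q)\ge1$ with the following property. For every sufficiently large $n$ there are $\delta>0$ and $\Delta_*\ge n^s$, depending only on $p,q,n$, such that for all $\Delta\ge\Delta_*$ and $\Delta'=A_1n^{-s}\Delta$:

(a) If $|e_i|_\Delta\le1$ and $e_i$ is flat over $e_1,\dots,e_{i-1}$ for $i=1,\dots,n$, then $\big|\frac1n\sum_ie_i\big|_{\Delta'}\le1$.

(b) If $|u|_\Delta\le M$ with $M\ge1$, and $u$ is flat over some list, then $|u|_{\Delta'}\le Mn/2$.

*Proof.* (a) Fix $n$. Suppose the claim fails along a sequence of instances with $\delta\to0$ and $\Delta\to\infty$. The operator and its dimension may vary along the sequence. Consider the polynomials
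$$f(x)=\Delta^{-1}\varphi\Big(\sum_ix_ie_i\Big),\qquad x\in\mathbb R^n.$$
They are $C$-regular. By Lemma 2(b) their coefficients are bounded and $f(\mathbf e_i)\le C$. Pass to a convergent subsequence and call its limit $f$. The limit is $C$-regular.

By Lemma 2(c) and flatness, $\partial_i^jf$ vanishes on $\{0,\dots,k\}^{i-1}\times\{0\}$ for $1\le j\le q-1$. Its degree is at most $k$, so it vanishes on $\mathbb R^{i-1}\times\{0\}$. Thus the last variable of each monomial has exponent at least $q$. A monomial of degree at most $s-1\le q$ would then be a pure power $x_i^q$, and flatness with respect to the forms $c_j$ excludes it.

Lemma 3, applied to $f/C$, gives $f(\mathbf 1/n)\le Cn^{-s}$ with $C$ independent of $n$. But failure of (a) implies $\psi(\frac1n\sum_ie_i)>\Delta'$, so in the limit $f(\mathbf 1/n)\ge A_1n^{-s}$. This is a contradiction if $A_1>C$.

(b) Put $y=2u/(Mn)$. Use flatness for the degrees up to $s-1$, Lemma 2(b) for the other degrees, and Lemma 2(c) for $\psi-\varphi$. This gives
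$$\psi(y)\le s\delta\Delta+Cn^{-s-1}\Delta+C\Delta^{1/2}\le n^{-s}\Delta\le\Delta'$$
for large $n$, small $\delta$ and large $\Delta_*$. Hence $|y|_{\Delta'}\le1$. ∎

### 3.3 Averaging along a tree

By Lemma 2(e), there is $\beta=\beta(p,q)$ such that $E(0,h^*)\le1$ implies $|h^*|\le\beta-1$. Let $\mathcal K=\{u:|u|\le\beta\}$. We construct a proximal method that competes with every point of the unknown set $\mathcal K$ and whose average has bounded norm $|\cdot|$.

**Parameters.** We first choose a large $n$, then $\delta$ from Lemma 4, and last a large $\Delta_*$. All three depend only on $p,q,\eta$. For a depth $\ell\ge1$ and $0\le l\le\ell$, put
$$T=n^\ell,\qquad\Delta_l=\Delta_*(n^s/A_1)^{\ell-l},\qquad W_l=(\Delta_0/\Delta_l)^{1/(s+1)}\in[1,n^l].$$
We write $|\cdot|_{(l)}=|\cdot|_{\Delta_l}$.

Take the least $\ell\ge1$ with $\Delta_0T^{(s+1)/2}\ge\Lambda$. The left side is at least $T^{(3s+1)/2-\log_nA_1}$. So, for large $n$,
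$$T\log T=O\big(\Lambda^{\frac2{3s+1}+\eta}\big).\tag{12}$$
For the rest of this subsection we increase $\Lambda$ to $\Delta_0T^{(s+1)/2}$.

Put $\rho=\Lambda^{-1/(s+1)}$ and $\mathcal U=\{a:\|a\|\le\rho,\ \psi_0(a)\le1\}$. By Lemma 2(f) and (a), $|a|\le5$ on $\mathcal U$. By Lemma 2(b), there is $C'=C'(p,q)\ge1$ for which the known closed symmetric convex set
$$\mathcal P_0=\{u:\ |c_j[a^{j-1},u]|\le C'\text{ for all }a\in\mathcal U,\ j\le s-1\}$$
contains $\mathcal K$. Let $A_0\ge1$ be the constant of Lemma 2(c) for $M=1$.

**Lemma 5.** There is $a_0=a_0(p,q)>0$ such that the following holds for $\sigma=a_0T^{-1/2}$ and large $\Delta_*$. If $w,w'\in\mathcal P_0$ and $\|w-w'\|\le\sigma$, then
$$|w-w'|_{(l)}\le\frac{W_l}{5A_0}\quad\text{for all }l.$$

*Proof.* Put $u=w-w'\in2\mathcal P_0$ and $W=\sigma/\rho=a_0\Delta_0^{1/(s+1)}$. For large $\Delta_*$ we have $W\ge1$.

If $0\le t\le1$ and $tu/W\in\mathcal U$, the definition of $\mathcal P_0$ gives $\psi_0(tu/W)\le2sC't$. By continuity, $tu/W$ stays in $\mathcal U$ for all $t\le1/(4sC')$. Hence $|u|\le CW$.

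Let $y=5A_0u/W_l$ and $\vartheta=5A_0a_0\Delta_l^{1/(s+1)}$. Then $|y|\le C\vartheta$, and $\|y\|\le\vartheta\rho\le1$ if $5A_0a_0\le1$. By Lemma 2(b) and (f), $\psi(y)\le C(1+\vartheta^{s+1})$. This is at most $\Delta_l$ for small $a_0$ and large $\Delta_*$. ∎

**Blocks.** Step $t$ produces a point $w_{t+1}$ and a weight $\gamma_t\ge0$. We regard accumulated weight as time, running from $0$ to $1$. Split $[0,1]$ into *blocks of level $l$* of length $\theta_l=n^l/T$. Each block of level $l+1$ consists of $n$ sibling blocks of level $l$. No step will cross a block boundary.

For the current block of level $l$, let
$$x_l=\theta_l^{-1}\sum\gamma_tw_{t+1},$$
where the sum runs over the steps made so far in this block. When the block is completed, $x_l$ is its *average*. For $l<\ell$, let $\mathcal B_l=\mathcal B(e_1,\dots,e_{i-1})$, where $e_1,\dots,e_{i-1}$ are the averages of its completed siblings.

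**Proximal steps.** Let $\mathcal A$ be a known operator that is the sum of a monotone affine map and the subdifferential of a finite piecewise linear convex function. For a nonempty closed convex set $\mathcal P$, a point $w$ and $\gamma\ge0$, let $w(\gamma)\in\mathcal P$ be the unique point such that, for some $\xi\in\mathcal A(w(\gamma))$,
$$\langle\gamma\xi+w(\gamma)-w,\ u-w(\gamma)\rangle\ge0\quad\text{for all }u\in\mathcal P.\tag{13}$$
Monotonicity gives $\|w(\gamma')-w(\gamma)\|\le|\gamma'-\gamma|\,\|\xi\|$. So $w(\gamma)$ is continuous in $\gamma$.

> **Algorithm 1 (Tree averaging).** Set $w_0=0$. While the accumulated weight is below $1$, do the following with $w=w_t$.
>
> 1. If $\psi(a)>\Delta_l$ for $a=2w/W_l$ and some $l<\ell$, set $\gamma_t=0$ and
> $$\mathcal P=\{u\in\mathcal P_0:\langle\nabla\psi(a),u\rangle\le\psi(a)W_l/4\},$$
> and go to line 4.
> 2. Otherwise put
> $$\mathcal Y=\{y\in\mathcal P_0:\|y-w\|\le\sigma\},\qquad\mathcal X_l=\{x_l+\gamma y/\theta_l:\ y\in\mathcal Y,\ 0\le\gamma\le1/T\}.$$
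> Let $\mathcal P$ consist of all $u\in\mathcal P_0$ such that
> $$|B[y_1,\dots,y_{j-1},u]|\le\delta\Delta_l/q\tag{14}$$
> for all $l<\ell$, all $B\in\mathcal B_l$ and all $y_i\in\mathcal X_l$, where $j$ is the order of $B$.
> 3. Let $\bar\gamma$ be the time left in the current block of level $0$. If $\|w(\bar\gamma)-w\|\le\sigma$, set $\gamma_t=\bar\gamma$. Otherwise, if $\|w(0)-w\|\ge\sigma$, set $\gamma_t=0$. In the remaining case choose $\gamma_t\in(0,\bar\gamma)$ with $\|w(\gamma_t)-w\|=\sigma$.
> 4. Set $w_{t+1}=w(\gamma_t)$.

**Lemma 6.** If $\Delta_*$ is large enough, Algorithm 1 has the following properties.

(a) Every set $\mathcal P$ contains $\mathcal K$.

(b) Every partial sum satisfies $\big|\sum_t\gamma_tw_{t+1}\big|\le n\Delta_*$.

(c) All but at most $T$ steps satisfy $\|w_{t+1}-w_t\|\ge\sigma$.

(d) The first $t$ steps use $O(T+t\log T)$ calls.

*Proof.* We prove (a) by induction over the steps, together with three invariants.

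- (I1) The average $e$ of each completed block of level $l$ has $|e|_{(l)}\le1$.
- (I2) $|x_l|_{(l)}\le n$ for all $l\le\ell$.
- (I3) For $l<\ell$, the vector $x_l$ of each current or completed block is flat, with $\Delta=\Delta_l$, over the averages of its earlier siblings.

They hold initially.

*A step through line 1.* Put $\nu=\nabla\psi(a)/\psi(a)$. Lemma 2(c) with $\Delta=\psi(a)>\Delta_l$ gives
$$|\langle\nu,u\rangle|\le A_0|u|_{\psi(a)}\le A_0|u|_{(l)}.$$
By Lemma 2(a), on $\mathcal K$ this is at most $C\Delta_*^{-1/k}\le W_l/4$. So $\mathcal K\subseteq\mathcal P$.

Lemma 2(a) also gives $\langle\nu,w\rangle\ge W_l/2$. Hence $|w-w_{t+1}|_{(l)}\ge W_l/(4A_0)$, and Lemma 5 yields $\|w-w_{t+1}\|>\sigma$. The weight is zero, so the invariants are unaffected.

*A step through line 2.* Now $|w|_{(l)}\le W_l/2$ for all $l<\ell$. By Lemma 5,
$$|y|_{(l)}\le W_l\le n^l\quad\text{for all }y\in\mathcal Y.\tag{15}$$
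By (I2), the points of $\mathcal X_l$ have norm $|\cdot|_{(l)}$ at most $n+1$. By (I1), the base points of the forms in $\mathcal B_l$ have norm at most $kn$. So by Lemma 2(a)–(c), the left side of (14) is at most $C(n)\Delta_l\Delta_*^{-1/k}$ for $u\in\mathcal K$. This proves $\mathcal K\subseteq\mathcal P$ for large $\Delta_*$.

If $\gamma_t=0$, the invariants are unaffected. Let $\gamma_t>0$. Then $w_{t+1}\in\mathcal Y$, so both $x_l$ and $x_l^+=x_l+\gamma_tw_{t+1}/\theta_l$ belong to $\mathcal X_l$. For $B\in\mathcal B_l$ of order $j\le q$, (14) gives
$$\big|B[(x_l^+)^j]-B[x_l^j]\big|=\frac{\gamma_t}{\theta_l}\Big|\sum_{r=0}^{j-1}B[(x_l^+)^r,x_l^{j-1-r},w_{t+1}]\Big|\le\frac{\gamma_t}{\theta_l}\delta\Delta_l.$$
The family $\mathcal B_l$ is fixed during a block, and the weights in a block sum to at most $\theta_l$. This proves (I3).

We prove (I2) by induction on $l$. By (15), $|x_0^+|_{(0)}\le1$. Next,
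$$x_{l+1}^+=\frac{e_1+\dots+e_{i-1}+x_l^+}n.$$
Apply Lemma 4(b) to each $e_r$ with $M=1$ and to $x_l^+$ with $M=n$. This gives $|x_{l+1}^+|_{(l+1)}\le\frac{n-1}2+\frac n2\le n$.

If the step completes some blocks, (I1) follows from (15) at level $0$, and then from Lemma 4(a) level by level. This finishes the induction.

The partial sum in (b) is $x_\ell$, so (b) follows from (I2) and Lemma 2(a). Each step either completes a block of level $0$ or has length at least $\sigma$, which is (c). Line 1 costs $O(\log T)$ calls per step. There are at most $2T$ blocks, and each family $\mathcal B_l$ costs $O(1)$ calls. This gives (d). ∎

### 3.4 Halving the energy

In this subsection $E(0,h^*)\le1$. We first use Algorithm 1 to find points at which both $|h|$ and $|b+Sh|_*$ are bounded.

**Lemma 7.** There is $A_2=A_2(p,q,\eta)\ge1$ with the following property. For any known finite piecewise linear convex function $\Pi\ge0$, one can find a point $h$ with
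$$|h|\le A_2,\qquad\Pi(h)+|b+Sh|_*\le\Pi(h^*)+A_2,$$
using $O((1+\Pi(h^*))\,T\log T)$ calls.

*Proof.* The operator $(h,v)\mapsto(H(h),H(v))$ on $\mathbb R^{2d}$ is $\Lambda$-normalized. Its function $\psi$ is at least $\psi(h)+\psi(v)$, with equality if $h=0$ or $v=0$. Hence its norm satisfies
$$\max\{|h|,|v|\}\le|(h,v)|\le|h|+|v|.$$
Run Algorithm 1 for this operator, with $\mathcal A$ the saddle operator of
$$\mathcal L(h,v)=\Pi(h)+\langle b+Sh,v\rangle.$$

Write $w_t=(h_t,v_t)$. Fix $v$ with $|v|\le1$ and put $u=(h^*,v)$. Then $u\in\mathcal K$ and $\|u\|^2\le2$. By (13), Lemma 6(a) and convexity-concavity,
$$2\gamma_t\big(\mathcal L(h_{t+1},v)-\mathcal L(h^*,v_{t+1})\big)\le\|u-w_t\|^2-\|u-w_{t+1}\|^2-\|w_{t+1}-w_t\|^2.$$
Here $\mathcal L(h^*,v_{t+1})=\Pi(h^*)-\langle N(h^*),v_{t+1}\rangle$, and $|N(h^*)|_*\le C$ by Lemma 2(d). Sum over any initial segment of the run and use Lemma 6(b). With $A_2=Cn\Delta_*$ we get
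$$\sum_t\gamma_t\mathcal L(h_{t+1},v)+\frac12\sum_t\|w_{t+1}-w_t\|^2\le\Pi(h^*)+A_2.\tag{16}$$

For $v=0$ the first sum is nonnegative. By Lemma 6(c), the algorithm therefore stops after $O((1+\Pi(h^*))T)$ steps, and Lemma 6(d) bounds the calls. Return $h=\sum_t\gamma_th_{t+1}$. The bound on $|h|$ is Lemma 6(b). For the other bound, apply Jensen's inequality in (16) and maximize over $|v|\le1$. ∎

Lemma 7 is accurate only up to a constant factor. The next algorithm removes this loss. Its parameters $0<\omega\le1/4$ and $J=2^m$ depend only on $p,q,\eta$.

> **Algorithm 2 (Energy halving).** For $j=1,\dots,J$:
>
> 1. Obtain $h_j$ from Lemma 7 with
> $$\Pi=\frac{A_2}\omega\max\{0,\ 4\omega-\chi_1,\dots,4\omega-\chi_{j-1}\}.$$
> 2. Find $x_j\in\operatorname{conv}\{h_1,\dots,h_j\}$ with $\langle H(x_j),x_j-h_i\rangle\le\omega$ for all $i\le j$.
> 3. Define the affine function $\chi_j(h)=\langle H(x_j),x_j-h\rangle$.
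>
> Return $x_J$.

**Theorem 1.** Let $q\ge3$, $p\ge s$ and $\eta>0$. Let $H$ be $\Lambda$-normalized with $E(0,h^*)\le1$. For suitable $\omega$ and $J$, Algorithm 2 returns a point with $E(x_J,h^*)\le1/2$ after
$$O\big(\Lambda^{\frac2{3s+1}+\eta}\big)$$
calls of the oracle of order $q$.

*Proof.* We have $\chi_i(h^*)=E(x_i,h^*)\ge0$. So $\Pi(h^*)\le4A_2$ in every round, and Lemma 7 gives $|h_j|\le A_2$ and $|b+Sh_j|_*\le5A_2$. For a convex combination $x=\sum_i\lambda_ih_i$,
$$H(x)=\sum_i\lambda_i(b+Sh_i)+N(x).$$
By Lemma 2(d), $|H(x)|_*\le A_3$, where $A_3$ does not depend on $\omega$ or $J$.

The same formula shows that $\max_{i\le j}\langle H(x),x-h_i\rangle$ is $O(1)$-Lipschitz in $\lambda$ for the $\ell_1$ norm. It is nonpositive at the solution of the variational inequality for $H$ on the convex hull. A grid search in $\lambda$ therefore carries out line 2, with a number of calls depending only on $p,q,\eta,\omega,J$. The complexity bound now follows from Lemma 7 and (12).

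We claim that, for large $m$, some $i\le J$ has $E(x_i,h^*)<4\omega$. Suppose not. Then $\Pi(h^*)=0$ in every round, so $\Pi(h_j)\le A_2$. Together with line 2, this gives
$$\chi_i(h_j)\ge3\omega\ \text{ if }i<j,\qquad\chi_i(h_j)\le\omega\ \text{ if }i\ge j.\tag{17}$$

Halve the interval $\{1,\dots,J\}$ a total of $m$ times. At stage $r$, let $j_r$ be the first index of the upper half. Choose a sign $\epsilon_r$, and keep the lower half if $\epsilon_r=1$ and the upper half otherwise. Put
$$Y_r=\sum_{r'\le r}\epsilon_{r'}h_{j_{r'}},\qquad y_r=\sum_{r'\le r}\epsilon_{r'}.$$
Whatever the signs, (17) shows that the remaining index $i$ satisfies
$$m\omega\le\sum_r\epsilon_r\big(\chi_i(h_{j_r})-2\omega\big)=y_m(\chi_i(0)-2\omega)-\langle H(x_i),Y_m\rangle.\tag{18}$$

To choose the signs, take $0<\theta\le1/A_2$ and consider $\Psi_r=\psi(\theta Y_r)+\theta^2y_r^2$. Choose $\epsilon_r$ so that the first-order Taylor term in $\Psi_r-\Psi_{r-1}$ is nonpositive. If $\Psi_{r-1}\le1$, then $|\theta Y_{r-1}|\le1$, and Lemma 2(c) with $M=2$ gives
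$$\Psi_r\le\Psi_{r-1}+CA_2^2\theta^2.$$
For $\theta=(CA_2^2m)^{-1/2}$ we get $\Psi_m\le1$, and so $|Y_m|,|y_m|\le1/\theta$. Since $|\chi_i(0)|\le A_2A_3$, the right side of (18) is $O(\sqrt m)$, uniformly in $\omega$. This is impossible when $m$ is a large multiple of $\omega^{-2}$. The claim follows.

For the index $i$ in the claim, Lemma 2(e) gives $|x_i-h^*|\le C\omega^{1/k}$. Since $x_i\in\operatorname{conv}\{h_1,\dots,h_J\}$,
$$E(x_J,h^*)=\chi_J(h^*)\le\chi_J(x_i)+A_3|x_i-h^*|\le\omega+CA_3\omega^{1/k}.$$
Choose $\omega$ so that this is at most $1/2$, and then choose $m$. ∎

### 3.5 Restarts and local quadratic convergence

We return to $F$ under Assumptions 1 and 2. For $\tau\ge\mu$, a *$\tau$-shift* is an operator $G(z)=F(z)+(\tau-\mu)z-v$ with a known vector $v$. It is $\tau$-strongly monotone and $\kappa\tau$-Lipschitz. We denote its zero by $z_G$.

A *refinement at radius $r$* starts from a point with $\|G(z)\|\le\tau r$ and returns a point with $\|G(z)\|\le\zeta\tau r$, for a prescribed $\zeta\le1/4$. Every $\zeta$ used below is at least a fixed negative power of $2\kappa$. The notation $\tilde O$ hides a fixed power of $\log(2\kappa)$. Put
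$$K=\kappa^{\frac2{3p-1}},\qquad r_0=RK^{-3/2},\qquad\Lambda=\kappa K^{-\frac{3s-1}2}\ge1.$$

**Lemma 8.** For a $\tau$-shift with $\tau\ge K\mu$, a refinement at radius $r_0$ costs $\tilde O(\Lambda^{2/(3s+1)+\eta})$ calls.

*Proof.* Suppose $\langle G(z),z-z_G\rangle\le\tau\varrho^2$ with $\varrho\le r_0$. This holds initially with $\varrho=r_0$. The operator $H(h)=G(z+\varrho h)/(\tau\varrho)$ is $1$-strongly monotone, and $\|\nabla^jH\|\le\kappa K^{-(3j-1)/2}$ for $2\le j\le p$. So it is $\Lambda$-normalized, and $E(0,h^*)\le1$.

Theorem 1 gives a new $z$ for which $\varrho^2$ can be halved. After $i$ such restarts, $\|G(z)\|\le\kappa\tau r_02^{-i/2}$. ∎

**Lemma 9.** Let $G$ be a $\lambda$-shift and let $D=\|z_0-z_G\|$, which need not be known. Starting from $z_0$, one can reach $\|G(z)\|\le\zeta\lambda r$ with
$$O\big((1+D/r)\log(2+\kappa D/r)\big)$$
refinements at radius $r$ of $\tau$-shifts with $\tau\ge\lambda$.

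*Proof.* Put $G_\tau(z)=G(z)+(\tau-\lambda)(z-z_0)$. By monotonicity its zero $z_\tau$ satisfies $\langle z_0-z_\tau,z_\tau-z_G\rangle\ge0$. Hence $\|z_\tau-z_0\|\le D$.

Start with $z=z_0$ and $\tau=\max\{\lambda,\|G(z_0)\|/r\}\le\lambda\max\{1,\kappa D/r\}$. Refine until $\|G_\tau(z)\|\le\tau r/4$, so that $\|z-z_0\|\le D+r$. Then replace $\tau$ by
$$\tau'=\max\Big\{\lambda,\ \tau\Big(1-\frac r{4(r+\|z-z_0\|)}\Big)\Big\}.$$
We have $\|G_{\tau'}(z)\|\le\tau r/2\le\tau'r$, so the next refinement can start. The value $\lambda$ is reached within the stated number of stages. The last refinement uses the tolerance $\zeta$. ∎

**Lemma 10.** For any shift, a refinement at radius $R$ costs $\tilde O(K\Lambda^{2/(3s+1)+\eta})$ calls.

*Proof.* Let $G$ be a $\tau$-shift and $\|G(y_0)\|\le\tau R$. Given $y_t$, let $\hat y_t$ be the zero of the $(K+1)\tau$-shift $G+K\tau(\cdot-y_t)$. Put
$$g_t=G(y_t),\qquad\hat g_t=G(\hat y_t)=K\tau(y_t-\hat y_t).$$
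Strong monotonicity gives $\langle g_t-\hat g_t,\hat g_t\rangle\ge\|\hat g_t\|^2/K$. Hence
$$(1+2/K)\|\hat g_t\|^2+\|g_t-\hat g_t\|^2\le\|g_t\|^2.\tag{19}$$

While $\|g_t\|>\zeta\tau R$, compute $y_{t+1}$ with $\|y_{t+1}-\hat y_t\|\le\zeta R/(20K\kappa)$. Do this by Lemmas 9 and 8 at radius $r_0$, starting from $y_t-g_t/(K\tau)$. This starting point is at distance $D_t=\|g_t-\hat g_t\|/(K\tau)$ from $\hat y_t$.

Then $\|g_{t+1}-\hat g_t\|\le\|g_t\|/(20K)$, so $\|g_{t+1}\|^2\le\|\hat g_t\|^2+\|g_t\|^2/(6K)$. With (19) and $K\ge1$,
$$\|g_{t+1}\|^2\le\Big(1-\frac1{2K}\Big)\|g_t\|^2-\frac13\|g_t-\hat g_t\|^2.$$
There are thus $\tilde O(K)$ steps, and $\sum_tD_t^2\le3R^2/K^2=3Kr_0^2$. By the Cauchy–Schwarz inequality, $\sum_t(1+D_t/r_0)=\tilde O(K)$. Lemmas 8 and 9 give the total cost. ∎

> **Algorithm 3 (Global method).**
>
> 1. Apply Lemma 9 to $F$, starting from $z_1$, with $r=R$ and $\zeta=1/(4\kappa)$. Carry out its refinements by Lemma 10.
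> 2. Repeat $z\leftarrow z-\nabla F(z)^{-1}F(z)$ until $\|F(z)\|\le\varepsilon$.

**Theorem 2.** Let $q\ge3$, $s=2\lfloor q/2\rfloor+1$, $p\ge s$ and $\eta>0$. Under Assumptions 1 and 2, Algorithm 3 finds $z$ with $\|F(z)\|\le\varepsilon$ using
$$O\Big(\kappa^{\alpha(q,p)+\eta}+\log\log\Big(3+\frac{\mu R}\varepsilon\Big)\Big)$$
calls of the oracle of order $q$. Here $\alpha(q,p)$ is given by (3), and the hidden constant depends only on $p,q,\eta$. For the SPP (2), the choice $\varepsilon=\sqrt{2\mu\varepsilon_G}$ gives
$$\max_{y'}g(x,y')-\min_{x'}g(x',y)\le\varepsilon_G.$$

*Proof.* Line 1 makes $O(\log(2\kappa))$ refinements at radius $R$. We have
$$K\Lambda^{\frac2{3s+1}}=(K\kappa)^{\frac2{3s+1}}=\kappa^{\alpha(q,p)}.$$
Use Lemma 10 with $\eta/2$ and absorb the logarithms. Line 1 then costs $O(\kappa^{\alpha(q,p)+\eta})$ calls.

After line 1, the quantity $a=\kappa\|z-z^*\|/(2R)$ is at most $1/8$. A Newton step satisfies $\|z^+-z^*\|\le\frac{L_2}{2\mu}\|z-z^*\|^2$, so it replaces $a$ by at most $a^2$. Since $\|F(z)\|\le2\mu Ra$, this gives the second term.

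Finally, $g$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. So its duality gap is at most $\|F(z)\|^2/(2\mu)$. ∎

Note that $\alpha(q,s)=\frac2{3s-1}$ and that $\alpha(q,p)$ strictly decreases in $p$. Hence one extra derivative, $p=q+1$, already gives an exponent below $\frac2{3q-1}$ for every $q\ge3$.

### 3.6 Gradient norm minimization

**Theorem 3.** Let $q\ge3$, $p\ge s$ and $\eta>0$. Let $F$ be monotone on $\mathbb R^d$, satisfy Assumption 2, and have a zero within distance $R$ of $z_1$. Then a point with $\|F(z)\|\le\varepsilon$ can be found deterministically using
$$O\bigg(\Big(1+\frac{\max_{j\le p}L_jR^j}\varepsilon\Big)^{\alpha(q,p)+\eta}\bigg)$$
calls of the oracle of order $q$. For (2), this point satisfies $\|\nabla g(z)\|\le\varepsilon$.

*Proof.* Put $\mu=\varepsilon/(3R)$ and $F_\mu(z)=F(z)+\mu(z-z_1)$. As in Lemma 9, the zero $z_\mu$ of $F_\mu$ is within distance $R$ of $z_1$. For $F_\mu$ we have $\kappa\le1+3\max_jL_jR^j/\varepsilon$. Apply Theorem 2 with accuracy $\varepsilon/3$. Then $\|z-z_\mu\|\le R$, and so $\|F(z)\|\le\varepsilon/3+2\mu R=\varepsilon$. ∎

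### 3.7 Lower bound

The construction below is the standard convex chain of [14, 15]; see [18] for lower bounds in minimization with additional smoothness. We include a proof because we need all the constants $L_j$ to be bounded simultaneously.

**Theorem 4.** Let $q\ge3$, $p\ge s$ and $n\ge1$. There are $\mu,L_1,\dots,L_p$, with $R=1$ and $\kappa\le Cn^{(3s+1)/2}$, for which the following holds. For every deterministic method of order $q$ that makes fewer than $n$ calls, there is a function $f$ on $\mathbb R^{3n}$ such that $F=\nabla f$ satisfies Assumptions 1 and 2, $\|z_1-z^*\|\le R$, and the output $z$ has
$$\|F(z)\|>\mu R/5.$$

*Proof.* Let $z_1=0$. Fix a smooth even convex function $\upsilon$ with $\upsilon(t)=t^{s+1}/(s+1)$ on $[-1,1]$ and with $\upsilon''$ compactly supported. Put $h=n^{-3/2}/9$ and $\mu=h^{s-1}/(8n^2)$. For orthonormal vectors $u_1,\dots,u_{2n}$, write $x_i=\langle u_i,z\rangle$ and
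$$f(z)=\sum_{i=1}^{2n-1}\upsilon(x_i-x_{i+1})-h^sx_1+\frac\mu2\|z\|^2.$$
The map from $z$ to the differences has norm at most $2$. So we can take $L_j=C$ for all $j\le p$, which gives the bound on $\kappa$.

The minimizer lies in the span of the $u_i$ and satisfies
$$\mu\sum_jx_j^*=h^s,\qquad\upsilon'(x_i^*-x_{i+1}^*)=\mu\sum_{j>i}x_j^*.$$
If $x_{2n}^*\le0$, backward induction makes all $x_i^*\le0$, which is impossible. So, again by backward induction, all $x_i^*$ are positive. Consequently $0\le x_i^*-x_{i+1}^*\le h$. The mean of the $x_i^*$ is $4nh$. Hence $2nh\le x_i^*\le6nh$ and $\|z^*\|\le1$.

Treat the output as query number $n$. When query $t$ arrives, choose $u_t$ orthogonal to the first $t$ queries and to $u_1,\dots,u_{t-1}$. At the end, choose the remaining $u_i$ orthogonal to all queries.

At query $t$, the terms with $i\ge t$ vanish together with their derivatives up to order $s\ge q$. So the answer depends only on $u_1,\dots,u_t$, and the construction is consistent. The output has $x_i=0$ for $i\ge n$. Therefore
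$$\|F(z)\|\ge\mu\|z-z^*\|\ge2\mu nh\sqrt n=2\mu/9.\qquad∎$$

Thus $\Omega(\kappa^{2/(3s+1)})$ calls are necessary for every $p$. With $\varepsilon=\mu R/5$, the same instances give the exponent $\frac2{3s+1}$ in the setting of Theorem 3.

By Theorems 2–4, the optimal dimension-free deterministic exponent for (1) lies between $\frac2{3s+1}$ and $\alpha(q,p)$. So does the optimal exponent for convex minimization. Both converge to $\frac2{3s+1}$ as $p\to\infty$.

## 4 Discussion

For tensor methods of order $q\ge3$, the known gap between the complexity exponents of unconstrained MVI and convex minimization is caused by limited smoothness. It tends to zero as more derivatives are assumed bounded, although the method never evaluates them. No potential or saddle structure is needed. This contrasts with first-order methods, for which the gap persists on affine operators.

The proof does not cover $q=2$, where Lemma 3 is false. The polynomial $f(x)=\|x\|^4$ satisfies its hypotheses with $s=3$, but $f(\mathbf 1/n)=n^{-2}$.

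For finite $p>s$ we have not determined the optimal exponent. The upper and lower exponents differ by the factor $\frac{3p+1}{3p-1}$. We also do not know whether the factor $\kappa^\eta$ can be replaced by a power of a logarithm.

The method is not practical as stated. Its constants come from compactness arguments and grid searches. Its auxiliary problems (13) have infinitely many linear constraints, and we make no claim about their arithmetic cost. Natural next steps are an implementable method with these rates and an extension to constrained problems with feasible queries.

## References

1. P. Ostroukhov, R. Kamalov, P. Dvurechensky, A. Gasnikov. Tensor methods for strongly convex strongly concave saddle point problems and strongly monotone variational inequalities. arXiv:2012.15595, 2020.
2. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 2004.
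3. Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 2021.
4. R. Monteiro, B. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. SIAM J. Optim. 22, 2012.
5. B. Bullins, K. Lai. Higher-order methods for convex-concave min-max optimization and monotone variational inequalities. SIAM J. Optim. 32, 2022.
6. L. Chen, C. Liu, L. Luo, J. Zhang. Solving convex-concave problems with $\tilde O(\epsilon^{-4/7})$ second-order oracle complexity. COLT, 2025.
7. L. Chen, X. Zhang, C. Liu, J. Li, L. Luo, J. Zhang. Solving convex-concave problems with $\tilde O(\epsilon^{-4/(3p+1)})$ $p$th-order oracle complexity. arXiv:2604.19462, 2026.
8. L. Chen, X. Zhang, H. Wang, C. Liu, Y. Chen, J. Zhang. Halpern iteration accelerates solving high-order monotone variational inequalities. arXiv:2608.08463, 2026.
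9. H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.
10. X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.
11. R. Jiang, T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
12. Y. Li et al. Near-optimal higher-order oracle complexity for convex–concave minimax optimization. arXiv:2609.28246, 2026.
13. A. Gasnikov et al. Near optimal methods for minimizing convex functions with Lipschitz $p$-th derivatives. COLT, 2019.
14. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program. 178, 2019.
15. Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. Math. Program. 186, 2021.
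16. Yu. Nesterov. Superfast second-order methods for unconstrained convex optimization. J. Optim. Theory Appl. 191, 2021.
17. D. Kamzolov, A. Gasnikov. Near-optimal hyperfast second-order method for convex optimization and its sliding. arXiv:2002.09050, 2020.
18. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.
19. K. Antonakopoulos, S. J. Wright. Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213, 2026.
20. A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
21. P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
22. D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.
23. B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math. 58, 1976.
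24. R. Deville. Geometrical implications of the existence of very smooth bump functions in Banach spaces. Israel J. Math. 67, 1989.
25. R. C. James. Some self-dual properties of normed linear spaces. Ann. of Math. Studies 69, 1972.
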